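# On the limits of finite-gain Macroscopic Feedback for String Stability of a Vehicular Platoon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a constant-spacing platoon of $N$ double integrators under proportional-derivative control, in which the feedforward of the predecessor's acceleration is delayed, attenuated or absent. Each vehicle adds an arbitrary correction whose $\mathcal L_2$ gain from the $r$-th moment of the errors ahead is at most $L$. Feedback of mean and variance is the case $r=2$. We prove that a single initial gap error is amplified by at least $c\exp(c\min\{N,N^{2/r}/L^2\})$, both in peak and in energy. For the energy amplification and $L\le N^{1/r}/\log N$, a correction planned offline under a total-energy constraint attains this order of exponent. In that setting the variance is the highest moment for which the optimal growth remains exponential in $N$.

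## I. Introduction

String Stability asks that small errors in a platoon stay small, however long the platoon is [5]. Mirabilio, Iovine, De Santis, Di Benedetto and Pola [1] proposed a *mesoscopic* controller, in which each vehicle receives the mean and the variance of the errors ahead of it. They obtained String Stability for small macroscopic gains. The approach has since been extended to other spacing policies, to disturbances and to sampled data (see [2], [3], [4]).

The controller in [1] also cancels the predecessor's acceleration exactly. This decouples the spacing errors, so the platoon is String Stable even when the macroscopic term is switched off. The conclusions of [1] suggest controlling a platoon by propagating macroscopic information alone, and propose an extension to communication delays. Both raise the same question: how much instability can macroscopic feedback remove once the cancellation is imperfect?

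Without macroscopic feedback the instability is classical. Linear constant-spacing predecessor following amplifies errors exponentially [6], and limited-range or imperfect communication does not in general cure it (see [7], [8], [9]). For nonlinear laws, Farnam and Sarlette [10] prove polynomial lower bounds for identical discrete-time controllers with local communication and disturbances spread along the string. These results do not cover mesoscopic laws, which are nonlinear and depend instantly on all predecessors.

We fix a linear microscopic loop with peak gain $\Lambda>1$ and restrict only the size of the macroscopic correction. Speed and acceleration limits are not imposed, as in the stability analysis of [1]. There are three results.

1. Every correction with gain $L$ from the $r$-th moment leaves an amplification of at least $c\exp(c\min\{N,N^{2/r}/L^2\})$. In particular, the controller of [1] is exponentially string unstable under any positive delay in the feedforward, for all values of its parameters.
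2. For the energy amplification under a total-energy constraint, with $N$ large and $L\le N^{1/r}/\log N$, this order of exponent is optimal. For fixed $L$, moments of order $r<2$ leave the rate $\Lambda$ unchanged, the variance can only reduce the rate, and moments of order $r>2$ allow subexponential growth.
3. Laws that filter a static macroscopic function, like the one in [1], do not even reduce the rate under periodic forcing. With mean and variance, the steady-state amplification is $\Lambda^Ne^{O(\sqrt N)}$.

The exponent $2/r$ has the following origin. A localized wave near vehicle $i$ enters the $r$-th moment with weight $i^{-1/r}$, so it permits a correction of relative size $\varepsilon=Li^{-1/r}$. To stop the growth, the corrections must move the wave to a frequency that is not amplified. This takes about $\varepsilon^{-2}$ vehicles.

The lower bound uses a discrete form of the logarithmic convexity method of Agmon and Nirenberg [11]. The upper bound borrows from Meshkov [12] the idea of driving a solution through successive frequencies with a small perturbation.

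Section II gives the model and Section III the tools. Section IV states the results, Section V applies them to the parameters of [1], and Section VI concludes. The proofs are in the Appendix.

**Notation.** $|\cdot|$ is the Euclidean norm, and $\|\cdot\|_2$, $\|\cdot\|_\infty$ are the $\mathcal L_2$ and $\mathcal L_\infty$ norms on $[0,\infty)$. The imaginary unit is $\mathrm j$. A signal and its Laplace transform share one symbol. Positive constants $c,C$ may change from line to line. They depend only on the parameters in Assumption 1 unless stated otherwise, and never on $N$, $L$ or $r$.

## II. Modeling and String Stability definitions

### A. Platoon modeling

Vehicles $0,\dots,N$ have positions $p_i$ and dynamics $\ddot p_i=u_i$. Vehicle $0$ moves at constant speed, and the desired gap is $\Delta\bar p$. Set

$$q_i=p_i-p_0+i\Delta\bar p,\qquad y_i=q_i-q_{i-1},\qquad \chi_i=(y_i,\dot y_i),$$

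with $q_0=0$ and $\chi_0=0$. The followers apply

$$u_i(t)=\kappa\,u_{i-1}(t-\tau)-k_py_i(t)-k_v\dot y_i(t)+w_i(t),\tag{1}$$

where $u_i(t)=0$ for $t<0$ and $w_i$ is the macroscopic correction.

**Assumption 1.** $k_p,k_v>0$, $0\le\kappa\le1$, $\tau\ge0$, and $(\kappa,\tau)\ne(1,0)$.

This assumption is in force throughout. It excludes exact cancellation, and it includes both radar-only following ($\kappa=0$) and arbitrarily small communication delays. Define

$$F=\kappa e^{-s\tau},\quad P=s^2+k_vs+k_p,\quad Q=Fs^2+k_vs+k_p,$$

$$G=1/P,\qquad T=Q/P=1+(F-1)s^2G,\qquad \Lambda=\sup_{\omega}|T(\mathrm j\omega)|.$$

### B. String Stability definitions

**Definition 1** (see [1], [5]). The platoon is *String Stable* if for each $\eta>0$ there is a $\delta>0$, independent of $N$, such that $\max_i|\chi_i(0)|<\delta$ implies $\max_i\|\chi_i\|_\infty<\eta$. Controller states start at zero.

We call $\max_i\|\chi_i\|_\infty$ the *peak error* and $\max_i\|\chi_i\|_2$ the *energy error*.

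## III. Control tools

### A. Macroscopic information

For $1\le r<\infty$, the moment available to vehicle $i$ is

$$m_i(t)=\Big(\frac1i\sum_{k=0}^{i-1}|\chi_k(t)|^r\Big)^{1/r}.$$

For $r=2$, $m_i^2$ is the sum of the squared means and the variances of the spacing and speed errors ahead. The means alone are bounded by $m_i$ with $r=1$. For every $r$,

$$i^{-1/r}\max_{k<i}|\chi_k|\le m_i\le i^{-1/r}\sum_{k<i}|\chi_k|.\tag{2}$$

**Definition 2.** Let $L>0$. A trajectory of (1) is *running admissible* if

$$\int_0^tw_i^2\le L^2\int_0^tm_i^2\qquad\text{for all } i \text{ and all } t\ge0.$$

It is *energy admissible* if $\|w_i\|_2\le L\|m_i\|_2$ for all $i$. We write $\varepsilon_i=Li^{-1/r}$.

The first property implies the second. Any causal controller that starts at rest and has $\mathcal L_2$ gain at most $L$ from signals bounded by $m_i$ produces running admissible trajectories. It may be discontinuous, time-varying or different for each vehicle.

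A particular case is

$$w_i=H[\psi_i(\chi_0,\dots,\chi_{i-1})],\qquad|\psi_i|\le m_i,\qquad \sup_\omega|H(\mathrm j\omega)|\le L,\tag{3}$$

where $\psi_i$ is a Borel function and $H$ is a stable proper rational filter.

The controller of [1] has this form. In the notation of that paper, put $k_p=1+K_{\Delta p}K_{\Delta v}$, $k_v=K_{\Delta p}+K_{\Delta v}$ and $\xi_i=y_i+\rho_{1,i}$. The law then reads

$$u_i=u_{i-1}-k_p\xi_i-k_v\dot\xi_i-\ddot\rho_{1,i},\qquad (s+\lambda_1)(s+\lambda_2)\rho_{1,i}=a\psi^{i-1}_{\Delta p}+b\psi^{i-1}_{\Delta v}.$$

Here $\psi_{\Delta p}^{i-1}$ and $\psi_{\Delta v}^{i-1}$ are signed standard deviations multiplied by $\gamma_{\Delta p}$ and $\gamma_{\Delta v}$. Hence (3) holds with $r=2$ and

$$H(s)=-\sqrt{a^2\gamma_{\Delta p}^2+b^2\gamma_{\Delta v}^2}\;\frac{P(s)}{(s+\lambda_1)(s+\lambda_2)}.\tag{4}$$

The constant-spacing law of [2] also has the form (3), with $H$ a multiple of $1/(s+\lambda)$.

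### B. Propagation of a wave

**Lemma 1.** We have $1<\Lambda<\infty$, and there is a largest $\omega_*>0$ with $|T(\mathrm j\omega_*)|=\Lambda$. There is also an $\omega_\dagger>\omega_*$ with $|T(\mathrm j\omega_\dagger)|=1$ such that $|T(\mathrm j\omega)|\ge1$ and $T(\mathrm j\omega)\ne1$ on $[\omega_*,\omega_\dagger]$.

The next lemma shows that a perturbation reduces the gain seen by a wave only to second order. No spectral gap is needed.

**Lemma 2.** Let $T$ be a bounded normal operator on a Hilbert space, and put $\gamma(z)=\|Tz\|/\|z\|$. If $z'=Tz+e$ and $z,z'\neq0$, then

$$\gamma(z')^2\ge\gamma(z)^2\Big(1-\frac{\|e\|^2}{\|z'\|^2}\Big).$$

*Proofs.* See Appendix A.

## IV. Limits of mesoscopic control

### A. String Stability analysis

**Theorem 1.** For each $\theta\in(1,\Lambda)$ there is a $c>0$, depending also on $\theta$, with the following property. Let $1\le M\le n\le N$ satisfy

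$$\sum_{i=M}^n\varepsilon_i^2\le c.\tag{5}$$

Start from $\chi_M(0)=(\delta,0)$ with $\delta>0$, and $\chi_i(0)=0$ for $i\ne M$. Then:

- every energy admissible trajectory has energy error at least $c\,\delta\,\theta^{n-M}$;
- every running admissible trajectory has peak error at least $c\,\delta\,\theta^{n-M}$.

**Corollary 1.** For all $N\ge1$, $L>0$ and $r\in[1,\infty)$, with $M=\lceil N/2\rceil$, both conclusions hold with the lower bound

$$c\,\delta\exp\big(c\min\{N,\,N^{2/r}/L^2\}\big),$$

without condition (5). Hence a controller with running admissible trajectories can be String Stable only if its gain grows with the platoon, with $\liminf_{N\to\infty}L N^{-1/r}>0$.

*Proofs.* See Appendix B.

The bound in Definition 2 need only hold while the errors stay in a fixed ball, since leaving that ball from arbitrarily small data already violates Definition 1. For $r=1$ the required gain is of order $N$. This is the gain needed to recover the leader's speed from the mean, because $\sum_{k<i}\dot y_k=\dot p_{i-1}-\dot p_0$.

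### B. A control strategy attaining the bound

The best achievable energy amplification is

$$E_N(r,L)=\sup_{\max_i|\chi_i(0)|\le1}\ \ \inf_{\text{energy admissible}}\ \ \max_i\|\chi_i\|_2 .$$

**Theorem 2.** There are constants $c,C,N_0$ such that, for $N\ge N_0$, $r\in[1,\infty)$ and $0<L\le N^{1/r}/\log N$,

$$c\min\Big\{N,\frac{N^{2/r}}{L^2}\Big\}\le\log E_N(r,L)\le C\min\Big\{N,\frac{N^{2/r}}{L^2}\Big\}.$$

Moreover, for fixed $L$ and $r<2$, $N^{-1}\log E_N(r,L)\to\log\Lambda$.

*Proof.* See Appendix C.

For fixed $L$ and large $N$ there are thus three regimes.

| Moment | $\log E_N$ |
|---|---|
| $1\le r<2$ | $(1+o(1))\,N\log\Lambda$ |
| $r=2$ (mean and variance) | $\Theta\big(N/(1+L^2)\big)$ |
| $2<r<\infty$ | $\Theta\big(N^{2/r}/L^2\big)$ |

The upper bound is attained by a plan computed from the initial state. The plan creates an artificial wave and amplifies it slightly faster than the natural one. The resulting moment permits a correction large enough to cancel the natural wave. The artificial wave is then tuned slowly to the neutral frequency $\omega_\dagger$.

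The plan meets the energy constraint over the whole horizon, and we do not claim that it is running admissible. Its role is to show that the energy bound in Corollary 1 is optimal up to the constant in the exponent.

### C. Time-invariant laws

Under periodic forcing, a law of the form (3) can move energy only between harmonics, and the growth rate survives in full.

**Theorem 3.** There are constants $c,C$ with the following property. Let the corrections have the form (3), let $M<N$ satisfy $\varepsilon_M\le c$, and add $\delta\cos\omega_*t$ to the right side of (1) for $i=M$, with $\delta>0$. The closed loop then has a unique $2\pi/\omega_*$-periodic solution, and the root mean square of $\chi_N$ over a period satisfies

$$\Big|\log\frac{\operatorname{rms}(\chi_N)}{\delta\,\Lambda^{N-M}}\Big|\le C\Big(1+\sum_{i=M}^N\varepsilon_i\Big).$$

For $r=2$ and fixed $L$ and $M$, this gives $\operatorname{rms}(\chi_N)=\delta\,\Lambda^Ne^{O(\sqrt N)}$.

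*Proof.* See Appendix D.

## V. Example

The parameters simulated in [1] give $k_p=k_v=3$ and $\lambda_1=\lambda_2=1.5$. By (4), $L=\frac43\sqrt{0.26}\approx0.68$. Suppose the predecessor's acceleration arrives with a delay of $\tau=0.1$ s. Formula (6) below gives $|T(6\mathrm j)|^2\approx1.545$, so $\Lambda>1.24$.

By Corollary 1, one wrong initial gap produces a peak error exponential in $N$. By Theorem 3, a sinusoid acting on a suitable fixed vehicle is amplified by at least $1.24^N$ for all large $N$. Both statements hold for every other choice of $a,b,\lambda_1,\lambda_2$, with different constants. They concern long platoons and do not conflict with the eleven-vehicle, delay-free simulation in [1].

## VI. Conclusions

In the constant-spacing loop (1), finite-gain feedback of the predecessors' mean and variance cannot replace the exact feedforward. String Stability would need a gain of order at least $\sqrt N$. Under a total-energy constraint, the optimal exponent of the energy amplification is determined up to constants, and $r=2$ is the critical moment. It remains open whether running admissible controllers can attain the same exponent for the peak error when $r>2$, or the same dependence on $L$ when $r=2$.

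## Appendix

### A. Proofs of Lemmas 1 and 2

*Lemma 1.* The polynomial $P$ is Hurwitz, $T(0)=1$, and $|T(\mathrm j\omega)|\to\kappa\le1$ as $\omega\to\infty$. If $\kappa<1$, then $T(\mathrm j\omega)=1+(1-\kappa)\omega^2/k_p+O(\omega^3)$ near zero. If $\kappa=1$, then $\tau>0$ and

$$|T(\mathrm j\omega)|^2=1+\frac{2\omega^2\,[\,k_p(1-\cos\omega\tau)+k_v\omega\sin\omega\tau\,]}{|P(\mathrm j\omega)|^2}.\tag{6}$$

In both cases $|T(\mathrm j\omega)|>1$ for small $\omega>0$. So $1<\Lambda<\infty$, and the positive maximizers form a nonempty compact set.

For $\kappa=1$, (6) gives $|T|<1$ immediately to the left of each positive multiple of $2\pi/\tau$. In both cases there is therefore a first $\omega_\dagger>\omega_*$ at which $|T|=1$, and $|T|>1$ on $[\omega_*,\omega_\dagger)$. The equality $T(\mathrm j\omega_\dagger)=1$ would require $\kappa=1$ and $\omega_\dagger\tau\in2\pi\mathbb Z$. This is impossible, since $|T|>1$ just to the left of $\omega_\dagger$. $\square$

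*Lemma 2.* Put $\beta=\gamma(z)^2$ and $B=T^*T-\beta I$. Then $B$ is self-adjoint, commutes with $T$, and satisfies $\langle Bz,z\rangle=0$. Hence

$$\langle BTz,Tz\rangle=\langle B(B+\beta I)z,z\rangle=\|Bz\|^2.$$

Using $\|Te\|=\|T^*e\|$, we obtain

$$\begin{aligned}(\gamma(z')^2-\beta)\|z'\|^2=\langle Bz',z'\rangle&=\|Bz\|^2+2\operatorname{Re}\langle Bz,T^*e\rangle+\|T^*e\|^2-\beta\|e\|^2\\&=\|Bz+T^*e\|^2-\beta\|e\|^2\ \ge\ -\beta\|e\|^2.\end{aligned}$$

Dividing by $\|z'\|^2$ gives the claim. $\square$

### B. Proofs of Theorem 1 and Corollary 1

Admissibility is invariant under scaling, so take $\delta=1$. For the energy claim let $\alpha=0$. For the peak claim fix $\alpha>0$ so small that $|T(\alpha+\mathrm j\omega_*)|>\theta$. In both cases choose

$$\theta<\theta_1<\theta_2<\Lambda_\alpha:=\sup_\omega|T(\alpha+\mathrm j\omega)|.$$

Define $\|y\|^2=\int_0^\infty e^{-2\alpha t}(y^2+\dot y^2)\,dt$. If $y(0)=0$, this is the squared norm of the Laplace transform in $\mathcal L_2\big((1+|s|^2)\,d\omega/2\pi\big)$ on the line $s=\alpha+\mathrm j\omega$. On that space $T$ acts by multiplication, so it is bounded and normal.

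In both cases

$$\int_0^\infty e^{-2\alpha t}w_i^2\,dt\le L^2\int_0^\infty e^{-2\alpha t}m_i^2\,dt.\tag{7}$$

For $\alpha>0$, this follows by integrating the running inequality against $2\alpha e^{-2\alpha t}$. By induction on $i$, all the signals below have finite norm.

*Step 1: the recursion.* By induction, the vehicles ahead of $M$ remain at equilibrium and $w_M=0$. So $y_M$ is the free response of $P$, and $u_M=\ddot y_M$ has transform $-k_psG$.

For $i>M$, (1) and $s^2y_i=u_i-u_{i-1}$ give $Py_i=(F-1)u_{i-1}+w_i$. Put

$$z_i=G(F-1)u_{i-1},\qquad g_i=Gw_i,\qquad e_i=(T-1)g_i.$$

Since $z_{i+1}-z_i=G(F-1)s^2y_i=(T-1)y_i$, we have

$$y_i=z_i+g_i,\qquad z_{i+1}=Tz_i+e_i,\tag{8}$$

starting from $z_{M+1}=\zeta:=k_ps(1-F)G^2$.

Let $S_i=\sum_{k<i}\|y_k\|$. The function $(1+|s|^2)^{1/2}G$ is bounded on the line. So (2) and (7) give a constant $\Gamma$ such that

$$\|g_i\|+\|e_i\|\le\Gamma\varepsilon_iS_i,\qquad S_{i+1}\le S_i+\|z_i\|+\|g_i\|.\tag{9}$$

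*Step 2: the wave reaches an amplified band.* By Assumption 1, $\zeta$ is nonzero almost everywhere on the line, so $\|T^k\zeta\|^{1/k}\to\Lambda_\alpha$. Hence there is a fixed $k_0$ with $\gamma(T^{k_0}\zeta)>\theta_2$. Put $i_0=M+1+k_0$.

If $n<i_0$, the theorem follows from the error of vehicle $M$ alone, for small $c$. Assume then that $n\ge i_0$ and $c\le1$. By (5), $\varepsilon_i\le\sqrt c$ for $M\le i\le n$. Applying (8) and (9) $k_0$ times gives

$$S_{i_0}\le C_0,\qquad\|z_{i_0}-T^{k_0}\zeta\|\le C_0\sqrt c,$$

with $C_0$ independent of $c$. For small $c$, therefore,

$$\gamma(z_{i_0})\ge\theta_2,\qquad\|z_{i_0}\|\ge\tfrac12\|T^{k_0}\zeta\|,\qquad S_{i_0}\le D\|z_{i_0}\|,$$

where $D=\max\{2C_0/\|T^{k_0}\zeta\|,\ 2/(\theta-1)\}$. Decrease $c$ further so that

$$\Gamma D\sqrt c\le\min\{\tfrac12,\theta_1-\theta\},\qquad\theta_2^2(1-\Gamma^2D^2c)\ge\theta_1^2.$$

*Step 3: the wave stays there.* We claim that, for $i_0\le i\le n$,

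$$S_i\le D\|z_i\|,\qquad\gamma(z_i)^2\ge\theta_2^2\Big(1-\Gamma^2D^2\sum_{k=i_0}^{i-1}\varepsilon_k^2\Big).\tag{10}$$

This holds at $i_0$. Suppose it holds at $i$. Then $\gamma(z_i)\ge\theta_1$ by (5), and $\|g_i\|+\|e_i\|\le\Gamma D\varepsilon_i\|z_i\|$ by (9). It follows that

$$\|z_{i+1}\|\ge\theta\|z_i\|,\qquad S_{i+1}\le(D+2)\|z_i\|\le D\|z_{i+1}\|.$$

Lemma 2 gives $\gamma(z_{i+1})^2\ge\gamma(z_i)^2(1-\Gamma^2D^2\varepsilon_i^2)$. So (10) holds at $i+1$.

Finally, $\|g_n\|\le\frac12\|z_n\|$, and hence

$$\|y_n\|\ge\tfrac12\|z_n\|\ge\tfrac14\|T^{k_0}\zeta\|\,\theta^{n-i_0}.$$

For $\alpha=0$ we have $\|y_n\|=\|\chi_n\|_2$. For $\alpha>0$ we have $\|y_n\|\le(2\alpha)^{-1/2}\|\chi_n\|_\infty$. Decreasing $c$ once more proves Theorem 1. $\square$

*Corollary 1.* Take $\theta=\sqrt\Lambda$, and let $c_1$ be the constant from Theorem 1. Put $\varepsilon=LN^{-1/r}$, so that $\varepsilon_i\le2\varepsilon$ for $i\ge M=\lceil N/2\rceil$. Let

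$$h=\min\{N-M+1,\ \lfloor c_1/(4\varepsilon^2)\rfloor\}.$$

If $h\ge1$, apply Theorem 1 with $n=M+h-1$. If $h=0$, then $\varepsilon^{-2}<4/c_1$, and the error of vehicle $M$ gives the bound. Under String Stability the lower bound must stay bounded in $N$, which forces $N^{2/r}/L^2$ to stay bounded. $\square$

### C. Proof of Theorem 2

Put $\varepsilon=LN^{-1/r}\le1/\log N$. The lower bound follows from Corollary 1, because $\min\{N,\varepsilon^{-2}\}\ge\log^2N$ absorbs the prefactor for large $N$.

For the upper bound, let $\|\cdot\|$ be the $H^1(0,\infty)$ norm, so that $\|y_i\|=\|\chi_i\|_2$. Define bounded operators from $H^2(0,\infty)$ to $\mathcal L_2$ by

$$\mathcal Pq=\ddot q+k_v\dot q+k_pq,\qquad\mathcal Qq=\kappa\ddot q(\cdot-\tau)+k_v\dot q+k_pq,$$

with $\ddot q=0$ at negative times. Any functions $q_i\in H^2$ with the prescribed initial values solve (1) with $w_i=\mathcal Pq_i-\mathcal Qq_{i-1}$. By (2), this trajectory is energy admissible whenever

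$$\|w_i\|_2\le\varepsilon\max_{k<i}\|y_k\|\quad\text{for all } i.\tag{11}$$

We first construct the artificial wave.

**Lemma 3.** For all sufficiently small $\varepsilon>0$ and every integer $n_1\ge1$, there are functions $\phi_n\in C_c^\infty(0,\infty)$, $n\ge1$, with the following properties. With $\phi_0=0$, $d_0=1$ and $d_n=\|\phi_n-\phi_{n-1}\|$, for all $n\ge1$:

1. $\|\mathcal P\phi_n-\mathcal Q\phi_{n-1}\|_2\le\frac\varepsilon4d_{n-1}$;
2. $d_{n_1}\ge c\,\varepsilon\,\Lambda^{n_1}e^{c\varepsilon n_1}$;
3. $0<d_n\le\exp(C(n_1+\varepsilon^{-2}))$.

*Proof.* Fix a real $\varphi\in C_c^\infty(0,1)$ with $\|\varphi\|_2=1$. For large $R$ put $\varphi_R(t)=R^{-1/2}\varphi(t/R)$. For $A\in\mathbb C$ and $\omega\in[\omega_*,\omega_\dagger]$, write

$$[A,\omega](t)=\operatorname{Re}(Ae^{\mathrm j\omega t})\,\varphi_R(t).$$

The functions $\dot\varphi_R$, $\ddot\varphi_R$ and $\varphi_R(\cdot-\tau)-\varphi_R$ have $\mathcal L_2$ norm $O(1/R)$. If $|\omega'-\omega|\le R^{-2}$, then $|e^{\mathrm j\omega't}-e^{\mathrm j\omega t}|\le1/R$ on $[0,R]$. Therefore, up to errors of $\mathcal L_2$ norm $O(|A|/R)$,

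$$\mathcal P[A,\omega]\simeq[AP(\mathrm j\omega),\omega],\qquad\mathcal Q[A,\omega]\simeq[AQ(\mathrm j\omega),\omega],\qquad[A,\omega']\simeq[A,\omega].\tag{12}$$

Integration by parts gives $\int e^{2\mathrm j\omega t}\varphi_R^2\,dt=O(1/R)$. So, for large $R$,

$$|A|/2\le\|[A,\omega]\|_2\le\|[A,\omega]\|\le C|A|.$$

Set

$$\omega_n=\min\{\omega_\dagger,\ \omega_*+R^{-2}\max(n-n_1,0)\},$$

$$A_1=1/R,\qquad A_n=\beta_nT(\mathrm j\omega_{n-1})A_{n-1}\quad(n\ge2),$$

where $\beta_n=1+1/R$ for $n\le n_1$ and $\beta_n=1$ afterwards. Let $\phi_n=[A_n,\omega_n]$. By Lemma 1, $|A_{n-1}|\le|A_n|\le2\Lambda|A_{n-1}|$.

Since $PT=Q$, (12) gives a constant $C_1$ such that

$$\|\mathcal P\phi_1\|_2\le C_1/R,\qquad\|\mathcal P\phi_n-\mathcal Q\phi_{n-1}\|_2\le C_1|A_{n-1}|/R\quad(n\ge2).$$

For $n\ge2$ it also gives

$$\phi_n-\phi_{n-1}\simeq[(T(\mathrm j\omega_{n-1})-1)A_{n-1},\ \omega_{n-1}],$$

with error $O(|A_{n-1}|/R)$. By Lemma 1, $|T-1|$ is bounded below on $[\omega_*,\omega_\dagger]$. Hence there is a constant $\nu\in(0,1]$ such that, for large $R$, $d_n\ge\nu|A_n|$ for all $n\ge1$.

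Choose $R=4C_1/(\nu\varepsilon)$. This gives property 1. Property 2 follows from $|A_{n_1}|=R^{-1}(\Lambda(1+1/R))^{n_1-1}$. After $n_1+O(R^2)$ steps we have $\omega_n=\omega_\dagger$, and $|A_n|$ is constant from then on. This gives property 3. $\square$

*Step 1: the uncorrected trajectory.* Fix an initial state with $\max_i|\chi_i(0)|\le1$, and let $q_i^0$, $y_i^0$ be the trajectory with $w=0$. Put

$$\ell_i(t)=\big(q_i(0)+(q_i(0)+\dot q_i(0))t\big)e^{-t}.$$

This function has the same initial position and speed as $q_i^0$, and $\|\ell_i\|_{H^2}\le CN$. We have

$$q_i^0-\ell_i=T(q_{i-1}^0-\ell_{i-1})+G(\mathcal Q\ell_{i-1}-\mathcal P\ell_i).$$

On $H^2$ functions with zero initial data, $T$ has norm at most $\Lambda$. Also, $G$ is bounded from $\mathcal L_2$ to $H^2$. Summing a geometric series gives

$$\|q^0_{i+n}\|_{H^2}\le C\Lambda^n\big(\|q_i^0\|_{H^2}+N\big).\tag{13}$$

With $i=0$, this shows $E_N\le CN\Lambda^N$, and so $\log E_N\le CN$.

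If $r<2$, then $\sum_i\varepsilon_i^2<\infty$. Theorem 1 then applies with a fixed $M$ and $n=N$, for every $\theta<\Lambda$. Together with $E_N\le CN\Lambda^N$, this proves the limit in Theorem 2.

It remains to prove $\log E_N\le C\varepsilon^{-2}$. If $\|y_i^0\|<1$ for all $i$, take $w=0$. Otherwise let $M$ be the first index with $\|y_M^0\|\ge1$. For $i<M$, (1) gives $\|\ddot q^0_i\|_2\le\|\ddot q^0_{i-1}\|_2+k_p+k_v$. Also $\|q^0_{M-1}\|\le N$. Thus $\|q_{M-1}^0\|_{H^2}\le CN$, and (13) yields

$$\|q_i^0\|_{H^2}\le CN\Lambda^{n}\qquad\text{for } M-1\le i\le M+n,\quad n\ge0.\tag{14}$$

*Step 2: cancelling the natural wave.* Let $n_1=\lceil C_2\varepsilon^{-2}\rceil$, with $C_2$ chosen below. Define

$$\bar q_i=q_i^0\quad(i\le M+n_1),\qquad \bar q_i=\ell_i\quad(i>M+n_1).$$

The corresponding correction $\bar w_i$ vanishes for $i\le M+n_1$. For larger $i$, (14) gives $\|\bar w_i\|_2\le C_3N\Lambda^{n_1}$, with $C_3$ independent of $C_2$.

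Take the functions $\phi_n$ from Lemma 3. We have $N\le e^{1/\varepsilon}$ and $\varepsilon^{-2}\le e^{2/\varepsilon}$. So property 2 shows that, for a large enough constant $C_2$,

$$C_3N\Lambda^{n_1}\le\tfrac\varepsilon4d_{n_1}.\tag{15}$$

*Step 3: adding the artificial wave.* Choose $t_0$ so large that, for $M<i\le N$, the $H^1$ norm of $\bar q_i-\bar q_{i-1}$ on $[t_0,\infty)$ is at most $d_{i-M}/2$. Set

$$q_i=\bar q_i+\phi_{i-M}(\cdot-t_0),$$

where $\phi_n=0$ for $n\le0$ and each $\phi_n$ is extended by zero to negative times. The initial state is unchanged, and $\|y_{M+n}\|\ge d_n/2$ for $0\le n\le N-M$.

For $i\le M$ we have $w_i=0$. For $i=M+n$ with $n\ge1$, property 1 and (15) give

$$\|w_i\|_2\le\tfrac\varepsilon4d_{n-1}+\tfrac\varepsilon4d_{n_1}\mathbf 1_{\{n>n_1\}}\le\varepsilon\max_{k<i}\|y_k\|.$$

So (11) holds. By (14) and property 3,

$$\max_i\|y_i\|\le CN\Lambda^{n_1}+\exp(C(n_1+\varepsilon^{-2})).$$

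The right side is at most $\exp(C\varepsilon^{-2})$, after enlarging $C$. $\square$

### D. Proof of Theorem 3

We use the standard invariant-cone argument. Each vehicle is a stable linear system driven by its predecessors and by the forcing. By induction on $i$, there is exactly one periodic solution, and it vanishes for $i<M$.

Now let $\|y\|$ be the root mean square of $(y,\dot y)$ over a period. The operator $T$ multiplies the $k$-th Fourier coefficient by $T(\mathrm jk\omega_*)$. By Parseval's identity and (3), $\operatorname{rms}(w_i)\le L\operatorname{rms}(m_i)$. So (8) and (9) hold in this norm for $i>M$, starting from

$$y_M=G[\delta\cos\omega_*t],\qquad z_{M+1}=(T-1)y_M\ne0.$$

Let $\Pi$ be the orthogonal projection onto the harmonics $k=\pm1$, and put $x_i=\|\Pi z_i\|$. Since $\omega_*$ is the largest maximizer, $T(0)=1$, and $|T(\mathrm j\omega)|\to\kappa$, we have

$$1\le\Lambda':=\sup_{k\ne\pm1}|T(\mathrm jk\omega_*)|<\Lambda.$$

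Put $\theta=(\Lambda+\Lambda')/2$ and $D=\max\{S_{M+1}/x_{M+1},\ 3/(\theta-1)\}$. These are constants. Choose $c$ so that $\Gamma Dc\le\min\{\frac12,\Lambda-\theta\}$.

We claim that, for $i>M$,

$$\|z_i-\Pi z_i\|\le x_i,\qquad S_i\le Dx_i.$$

This holds at $M+1$. Suppose it holds at $i$. Since $\varepsilon_i\le c$, (9) gives $\|g_i\|+\|e_i\|\le\Gamma D\varepsilon_ix_i$. Hence

$$|x_{i+1}-\Lambda x_i|\le\Gamma D\varepsilon_ix_i,\tag{16}$$

and in particular $x_{i+1}\ge\theta x_i$. Moreover,

$$\|z_{i+1}-\Pi z_{i+1}\|\le(\Lambda'+\Lambda-\theta)x_i=\theta x_i\le x_{i+1},\qquad S_{i+1}\le(D+3)x_i\le Dx_{i+1}.$$

This proves the claim.

It follows that $x_N/2\le\|y_N\|\le3x_N$. By (16), $|\log(x_{i+1}/(\Lambda x_i))|\le C\varepsilon_i$. Summing over $i$, and noting that $x_{M+1}$ is a constant multiple of $\delta$, gives the stated estimate. For $r=2$ we have $\sum_{i\le N}\varepsilon_i\le2L\sqrt N$, which gives the last assertion. $\square$
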